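\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,mathrsfs,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathscr{S}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{Tight Bounds on the Dimension of Density Evolution\\ for Binary-Input Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cruz, Calmon and Yu determined the $f$-divergences that tensorize under product measures. For binary-input symmetric channels, the product is one of the two operations of density evolution, and the parity check is the other. We show that a weakly continuous statistic of such channels that tensorizes under both operations is constant or injective. We then determine the cost of approximate tensorization. To predict, within $\varepsilon\le 1/3$, the capacity of every formula in the two operations with at most $N\ge2$ factors, $\Theta(\log^2(N/\varepsilon))$ continuous real statistics per factor are necessary and sufficient. For two factors and $k$ statistics, the optimal error is $e^{-\pi\sqrt{2k}}$ up to a power of $k$. The lower bound of order $\log^2N$ already holds for the bit-channels of a polar code. The same construction measures the non-universality of polar codes: for small $\beta$ and long enough blocks, $2^{\Theta(\log^3(1/\beta))}$ polar codes are necessary and sufficient to come within $\beta$ of capacity on every binary-input symmetric channel under successive cancellation decoding.
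\end{abstract}

\section{Introduction}
A divergence \emph{tensorizes} if its value on a pair of product measures can be computed from its values on the factors. This property allows one to follow a single number in place of a whole distribution of log-likelihood ratios (LLRs). Completing the work in \cite{CDC}, Cruz, Calmon and Yu \cite{CCY} proved that an $f$-divergence tensorizes only if it is a power divergence or a nonnegative combination of the two Kullback-Leibler divergences. Their proof passes through symmetric LLR distributions.

In coding theory, symmetric LLR distributions describe binary-input symmetric channels, and they carry two products. The variable-node product observes one bit through two channels, and it is the product studied in \cite{CCY}. The check-node product observes two bits and asks for their parity. Density evolution \cite{RU} and the construction of polar codes \cite{Arikan} iterate both. EXIT charts \cite{tenBrink} and the Gaussian approximation \cite{CRU} follow one number through these iterations, as if it tensorized under both products. This raises the question of how far tensorization can be extended if one allows several numbers per factor, and also an error. We answer it for the capacity, which is the Jensen-Shannon divergence between the two output distributions.

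\subsection{Contributions and Methods}
Our main result (Theorem~\ref{thm:main}) is the following.
\begin{center}
\fbox{\parbox{0.85\linewidth}{For binary-input symmetric channels, predicting within $\varepsilon\le1/3$ the capacity of every formula with at most $N\ge2$ factors takes $\Theta(\log^2(N/\varepsilon))$ continuous real statistics per factor. Order $\log^2N$ is needed even to predict the bit-channels of a polar code of length $N$.}}
\end{center}
The work has four parts.
\begin{enumerate}
\item We rule out exact tensorization. A weakly continuous statistic that tensorizes under both products is constant or injective, even if it has infinitely many coordinates (Theorem~\ref{thm:rigid}). The reason is that polarization drives any two distinct channels to opposite extremes.

\item We show that $k$ suitable Le Cam divergences predict every formula with error $Nk^{O(1)}e^{-\pi\sqrt{2k}}$. For two factors, no $k$ continuous statistics improve on this by more than a power of $k$ (Theorems~\ref{thm:upper} and~\ref{thm:two}).

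\item We prove the lower bound for polar codes, which is the main technical step (Theorem~\ref{thm:cube}). The polar transform only combines a channel with itself, so one cannot probe a channel with test channels of one's choice. We build the probes out of erasures. When an almost perfect channel is mixed with erasures, each bit-channel acts as a parity check of random length, and we steer that length to prescribed values.

\item We count the polar codes needed to come within $\beta$ of capacity on all binary-input symmetric channels under successive cancellation. For small $\beta$ and long enough blocks, the number is $2^{\Theta(\log^3(1/\beta))}$ (Theorem~\ref{thm:universal}).
\end{enumerate}

\subsection{Related Work}
\paragraph{Tensorization} The classifications in \cite{CDC,CCY} concern one divergence, one product and no error. Inequalities in terms of one number per factor are studied in \cite{Kont,Abin}. The functional equation in \cite{CCY} also has oscillatory solutions, which are discarded there because they do not come from convex functions. Up to an affine change, they are the functionals $\phi_\mu(\xi)$ on which both of our dimension lower bounds rest.

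\paragraph{Finite-dimensional density evolution} Information combining \cite{Land,SSZ} gives the extreme outcomes of one step when each channel is known through its capacity. Recursive bounds that follow two functionals appear in \cite{WKP}, and \cite{XWB} studies polarization through Mellin transforms. To our knowledge, no earlier lower bound on the number of statistics grows with $N$. The moment expansion of the entropy and the associated quadratic form are standard; see \cite{RU,KYMP}.

\paragraph{Construction and universality of polar codes} Tal and Vardy \cite{TV} replace each channel by a degraded or upgraded one with few outputs. For binary inputs, the optimal worst-case loss from degrading to $k$ outputs has order $k^{-2}$ \cite{KT}. Corollary~\ref{cor:atoms} gives up the degradation order and obtains the error $e^{-\Omega(\sqrt k)}$ per factor. Hassani, Korada and Urbanke \cite{HKU} showed that a single polar code under successive cancellation cannot achieve capacity on all channels of a given capacity. Modified polar constructions \cite{HU,SW} and spatially coupled codes \cite{KRU} can, so $O(1/\beta)$ of those codes suffice for a gap $\beta$. Theorem~\ref{thm:universal} gives the corresponding count for Ar{\i}kan's codes.

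\paragraph{Borrowed tools} The nodes in Lemma~\ref{lem:nodes} and the resulting root-exponential rate come from rational approximation \cite{Newman,Ganelius}. The use of the Borsuk-Ulam theorem against continuous encodings follows \cite{DHM}. The Fourier representation of the Jensen-Shannon divergence is from \cite{FT,VZ}, and the potential in Lemma~\ref{lem:amp} is from \cite{HAU,GX}.

\section{Preliminaries}
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Logarithms are natural unless a base is shown, and $h_2$ is the binary entropy in bits.

\begin{definition}[Symmetric channels]
Let $\Sym$ be the set of Borel probability measures on $[0,1]$ with the weak topology. We regard $\mu\in\Sym$ as the channel that draws $t\sim\mu$, flips its input $X\in\{\pm1\}$ with probability $(1-t)/2$, and outputs the result together with $t$.
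\end{definition}

Every binary-input symmetric channel is equivalent to one of this form \cite{RU}. The point mass $\delta_t$ has the two-point symmetric LLR distribution on $\{\pm r\}$, where $r=\log\frac{1+t}{1-t}$. The channel $\delta_0$ is useless and $\delta_1$ is perfect.

\begin{definition}[Products, formulas and words]
The \emph{variable-node product} $*$ and the \emph{check-node product} $\boxtimes$ are the bilinear extensions of
\[
\delta_s*\delta_t=\sum_{\pm}\frac{1\pm st}{2}\,\delta_{|s\pm t|/(1\pm st)},\qquad \delta_s\boxtimes\delta_t=\delta_{st},
\]
where a term of weight zero is omitted. A \emph{formula} $F$ with $N$ factors is a binary tree with $N$ leaves whose internal nodes are labeled $*$ or $\boxtimes$. Put $\mu^+=\mu*\mu$ and $\mu^-=\mu\boxtimes\mu$. For a \emph{word} $b\in\{+,-\}^n$ of length $|b|=n$, we obtain $\mu^b$ by applying the letters of $b$ from left to right.
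\end{definition}

The channels $\mu^b$ with $|b|=n$ are the bit-channels of the polar code of length $2^n$. Each is a formula with $2^n$ equal factors.

Table~\ref{tab} lists the functionals that we use. Each is an integral against $\mu$, so it extends linearly to finite signed measures. The capacity of $\mu$ is $1-H(\mu)$. If $P,Q$ are the two output distributions of $\mu$, then $M_s(\mu)=(1-s^2)(1-D_{f_s}(P\Vert Q))$, where
\begin{equation}\label{eq:lecam}
f_s(x)=1-\frac{2x}{(1+s)x+1-s},\qquad 0\le s<1.
\end{equation}
The function $f_s$ is convex, and $D_{f_s}$ is the \emph{Le Cam divergence} with prior $(1+s)/2$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Name}&\textbf{Notation}&\textbf{Value at $\delta_t$}&\textbf{Multiplicative under}\\
\midrule
Conditional entropy&$H(\mu)$&$h_2((1-t)/2)$&\\
Bhattacharyya parameter&$Z(\mu)$&$\sqrt{1-t^2}$&$*$\\
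Oscillatory affinity ($\xi\in\R$)&$\phi_\mu(\xi)$&$\sqrt{1-t^2}\,\cos(\xi r)$&$*$\\
Moment ($j\ge1$)&$m_j(\mu)$&$t^{2j}$&$\boxtimes$\\
Mean squared error ($0\le s<1$)&$M_s(\mu)$&$(1-s^2)(1-t^2)/(1-s^2t^2)$&\\
\bottomrule
\end{tabular}
\caption{Functionals of a symmetric channel. Here $r=\log\frac{1+t}{1-t}$, and $\phi_{\delta_1}=0$.}
\label{tab}
\end{table}

The following facts are known, and Appendix~\ref{app:facts} recalls their proofs. Put $\gamma_j=1/(2j(2j-1)\log2)$, so that $\sum_{j\ge1}\gamma_j=1$.

\begin{lemma}\label{lem:facts}
The multiplicativity claims in Table~\ref{tab} hold. Moreover, for $\mu,\nu\in\Sym$ and $z=Z(\mu)$,
\begin{gather}
H(\mu*\nu)+H(\mu\boxtimes\nu)=H(\mu)+H(\nu),\label{eq:chain}\\
z^2\le H(\mu)\le z,\qquad z\sqrt{2-z^2}\le Z(\mu^-)\le 2z-z^2,\label{eq:Z}\\
H(\mu)=\sum_{j\ge1}\gamma_j(1-m_j(\mu))=\frac1{\log2}\int_\R\frac{\phi_\mu(\xi)\,d\xi}{(1+4\xi^2)\cosh\pi\xi},\qquad
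M_0(\mu)=\int_\R\frac{\phi_\mu(\xi)\,d\xi}{\cosh\pi\xi}.\label{eq:series}
\end{gather}
\end{lemma}

For finite signed measures $\rho,\rho'$, define $\langle\rho,\rho'\rangle=H(\rho*\rho')$. By Lemma~\ref{lem:facts} and bilinearity,
\begin{equation}\label{eq:form}
\langle\rho,\rho'\rangle=\sum_{j\ge1}\gamma_j\int(1-t^{2j})\,d\rho\int(1-t^{2j})\,d\rho'
=\frac1{\log2}\int_\R\frac{\phi_\rho(\xi)\phi_{\rho'}(\xi)\,d\xi}{(1+4\xi^2)\cosh\pi\xi}.
\end{equation}
Thus $\|\rho\|=\langle\rho,\rho\rangle^{1/2}$ is a seminorm. For $\mu\in\Sym$ we have $\|\mu\|\le Z(\mu)$ by \eqref{eq:Z}. In particular, $\|\delta_1\|=0$.

\begin{definition}[Tensorizing statistics]\label{def:tens}
A \emph{statistic} is a map $S$ defined on $\Sym$. It \emph{tensorizes under both products} if $S(\mu*\nu)$ and $S(\mu\boxtimes\nu)$ are functions of $(S(\mu),S(\nu))$. It is \emph{$(N,\varepsilon)$-tensorizing} if, for each formula $F$ with $N'\le N$ factors, there is a function $\tau_F$ such that
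\[
\bigl|H(F(\mu_1,\dots,\mu_{N'}))-\tau_F(S(\mu_1),\dots,S(\mu_{N'}))\bigr|\le\varepsilon\qquad\text{for all }\mu_1,\dots,\mu_{N'}\in\Sym.
\]
Let $k(N,\varepsilon)$ be the least $k$ for which some continuous $S:\Sym\to\R^k$ is $(N,\varepsilon)$-tensorizing.
\end{definition}

\begin{remark}
No regularity is required of $\tau_F$. Our lower bounds on $k$ use the continuity of $S$ only among channels supported on a fixed finite subset of $[0,1)$. Every $f$-divergence is finite and affine there, so these bounds also cover unbounded divergences such as Kullback-Leibler.
\end{remark}

\section{Exact Tensorization under Both Products}
In this section we show that a nonconstant continuous statistic cannot discard any information if it tensorizes under both products. We first record that polarization turns a small difference in entropy into a difference close to one. Below, $\E_b$ is the average over $b\in\{+,-\}^n$. By \eqref{eq:chain}, $\E_bH(\mu^b)=H(\mu)$.

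\begin{lemma}\label{lem:amp}
There is an absolute constant $\vartheta<1$ such that, for all $\mu\in\Sym$ and $n\ge0$,
\begin{equation}\label{eq:polar}
\E_b\min\{H(\mu^b),1-H(\mu^b)\}\le\vartheta^n.
\end{equation}
If $H(\mu)\ne H(\nu)$, then
\begin{equation}\label{eq:amp}
\max_{|b|=n}|H(\mu^b)-H(\nu^b)|\ge1-\frac{2\vartheta^n}{|H(\mu)-H(\nu)|}.
\end{equation}
\begin{IEEEproof}
Let $z=Z(\mu)$. By \eqref{eq:Z}, $1-Z(\mu^-)\le(1-z^2)^2/(1+z)$. Hence one random letter multiplies the mean of $\sqrt{Z(1-Z)}$ by at most
\[
\tfrac12\sqrt{z(1+z)}+\tfrac12\sqrt{(2-z)(1-z^2)}.
\]
The two radicands add up to $2-z^2(1-z)$, so this expression is less than $1$ on $(0,1)$. It equals $1/\sqrt2$ at both endpoints, so its maximum $\vartheta$ is less than $1$. Since $\min\{H,1-H\}\le\min\{Z,1-Z^2\}\le2\sqrt{Z(1-Z)}$, we obtain \eqref{eq:polar}.

Write the maximum in \eqref{eq:amp} as $1-\eta$, and assume $\eta>0$. Any $x,y\in[0,1]$ with $|x-y|\le1-\eta$ satisfy
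\[
\eta|x-y|\le\min\{x,1-x\}+\min\{y,1-y\}.
\]
Indeed, the right side is at least $|x-y|$ if $x$ and $y$ lie on the same side of $1/2$, and it equals $1-|x-y|$ otherwise. Averaging over $b$ gives $\eta|H(\mu)-H(\nu)|\le2\vartheta^n$.
\end{IEEEproof}
\end{lemma}

\begin{theorem}\label{thm:rigid}
Let $S$ be a continuous map from $\Sym$ to a Hausdorff space. If $S$ tensorizes under both products, then it is constant or injective. If it also takes values in some $\R^k$, then it is constant.
\begin{IEEEproof}
Suppose that $S(\mu)=S(\nu)$ with $\mu\ne\nu$. Then $S(\mu^b)=S(\nu^b)$ for every word $b$. Let $j$ be the first index at which the moments differ, say $m_j(\mu)>m_j(\nu)$. Moments are nonincreasing in $j$. For the word $b$ made of $n$ minus signs, \eqref{eq:series} therefore gives
\[
H(\nu^b)-H(\mu^b)\ge\gamma_j\,m_j(\mu)^{2^n}-m_j(\nu)^{2^n},
\]
which is positive for large $n$. By \eqref{eq:amp}, there is a sequence of words along which one of $H(\mu^b),H(\nu^b)$ tends to $0$ and the other to $1$. The two channels then converge weakly to $\delta_1$ and $\delta_0$, so $S(\delta_0)=S(\delta_1)$. Consequently, every $\mu'\in\Sym$ has $S(\mu')=S(\mu'*\delta_0)=S(\mu'*\delta_1)=S(\delta_1)$.

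Finally, $\Sym$ contains simplices of every dimension. By the Borsuk-Ulam theorem, it has no continuous injection into $\R^k$.
\end{IEEEproof}
\end{theorem}

\begin{remark}
Continuity cannot be dropped: the statistic $\mu\mapsto\mu(\{1\})$ tensorizes under both products.
\end{remark}

\section{Approximate Tensorization by Le Cam Divergences}
In this section we prove the upper bounds and determine the optimal error for two factors. A formula depends on each factor only through the entropies $H(\mu\boxtimes\delta_s)$. These are mixtures of the functionals $M_s$, whose kernel is a Cauchy kernel and has very accurate approximations of low rank. Define
\[
\dd(\mu,\nu)=\sup_{0\le s\le1}|H(\mu\boxtimes\delta_s)-H(\nu\boxtimes\delta_s)|.
\]

\begin{lemma}\label{lem:replace}
Let $U$ take finitely many values, and let $X_1,\dots,X_N\in\{\pm1\}$ have any joint law with $U$. Send the $X_i$ through independent channels $\mu_i$ to get $Y_i$, or through $\nu_i$ to get $Y_i'$. Then the conditional entropies, in bits, satisfy
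\[
|H(U\mid Y_1,\dots,Y_N)-H(U\mid Y_1',\dots,Y_N')|\le2\sum_i\dd(\mu_i,\nu_i).
\]
The same bound holds for $|H(F(\mu_1,\dots,\mu_N))-H(F(\nu_1,\dots,\nu_N))|$, for every formula $F$.
\begin{IEEEproof}
Replace the channels one at a time. If $W$ denotes all outputs other than the $i$th, then
\[
H(U\mid W,Y_i)=H(U\mid W)-I(X_i;Y_i\mid W)+I(X_i;Y_i\mid W,U).
\]
An input with mean $\pm s$ has mutual information $H(\mu_i\boxtimes\delta_s)-H(\mu_i)$ across $\mu_i$. The terms $H(\mu_i)$ cancel in the display. The conditional means of $X_i$ given $W$ and given $(W,U)$ do not depend on $\mu_i$, so one replacement costs at most $2\dd(\mu_i,\nu_i)$.

For a formula, place a uniform bit $U$ at the root. A node labeled $*$ copies its bit to both children. A node labeled $\boxtimes$ gives them a uniformly random pair whose product is its bit. The channel from $U$ to the outputs at the leaves is equivalent to $F(\mu_1,\dots,\mu_N)$.
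\end{IEEEproof}
\end{lemma}

For $x\in[0,1]$, let $\ee_x\in L^2(0,\infty)$ be the function $u\mapsto\sqrt2\,xe^{-xu}$, so that $(\ee_x,\ee_y)=2xy/(x+y)$. Put $x(t)=(1-t^2)/(1+t^2)$ and $\ee_\rho=\int\ee_{x(t)}\,d\rho(t)$. Direct substitution gives
\begin{equation}\label{eq:embed}
M_s(\rho)=(\ee_\rho,\ee_{x(s)}),\qquad M_0(\rho*\rho)=|\ee_\rho|^2.
\end{equation}
For distinct $a_1,\dots,a_k>0$, Cauchy's determinant gives the classical formula
\begin{equation}\label{eq:muntz}
\operatorname{dist}^2\bigl(\ee_x,\operatorname{span}\{\ee_{a_j}\}\bigr)=x\prod_j\Bigl(\frac{x-a_j}{x+a_j}\Bigr)^2.
\end{equation}
The next lemma is proved in Appendix~\ref{app:nodes}.

\begin{lemma}\label{lem:nodes}
For $k\ge2$, there are distinct $a_1,\dots,a_k\in(0,1]$ and distinct $x_0,\dots,x_{k+1}\in(0,1]$ such that
\[
\max_{0\le x\le1}x\prod_{j}\Bigl(\frac{x-a_j}{x+a_j}\Bigr)^2\le k^Ce^{-\pi\sqrt{2k}},\qquad
\min_i\,x_i\prod_{j\ne i}\Bigl(\frac{x_i-x_j}{x_i+x_j}\Bigr)^2\ge c\,e^{-\pi\sqrt{2k}}.
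\]
\end{lemma}

\begin{theorem}\label{thm:upper}
For $k\ge2$, there are $k$ Le Cam divergences such that any $\mu,\nu\in\Sym$ on which they agree satisfy $\dd(\mu,\nu)\le d_k$, where $d_k=k^Ce^{-\pi\sqrt{2k}}$. They form a continuous $(N,2Nd_k)$-tensorizing statistic for every $N$.
\begin{IEEEproof}
Take the parameters $s_j$ with $x(s_j)=a_j$, and put $\rho=\mu-\nu$. Let $\Pi$ be the projection onto the orthogonal complement of the $\ee_{a_j}$. By \eqref{eq:embed}, $\ee_\rho=\Pi\ee_\rho$. Hence \eqref{eq:muntz} and Lemma~\ref{lem:nodes} give
\[
\Delta\coloneqq\sup_s|M_s(\rho)|=\sup_s|(\Pi\ee_\rho,\Pi\ee_{x(s)})|\le2\max_x|\Pi\ee_x|^2\le2k^Ce^{-\pi\sqrt{2k}}.
\]
The series in \eqref{eq:series} can be written as $(1-H(\delta_t))\log2=\int_0^1(1-u)t^2(1-u^2t^2)^{-1}du$. Subtracting its values at $s$ and $st$ and integrating in $t$, we find
\[
H(\mu\boxtimes\delta_s)-H(\delta_s)=\frac1{\log2}\int_0^1\frac{(1-u)s^2}{(1-u^2s^2)^2}\,M_{us}(\mu)\,du.
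\]
We have $0\le M_{us}\le1-u^2s^2$ on $\Sym$, and $1-u^2s^2\ge1-u$. Therefore $\Delta\le1$ and
\[
\dd(\mu,\nu)\le\frac1{\log2}\int_0^1\min\Bigl\{1,\frac{\Delta}{1-u}\Bigr\}\,du=\Delta\log_2\frac e\Delta,
\]
which proves the first claim. For the second, define $\tau_F$ by evaluating $H\circ F$ on one representative of each value of the statistic, and apply Lemma~\ref{lem:replace}.
\end{IEEEproof}
\end{theorem}

\begin{corollary}\label{cor:atoms}
Let $k,N\ge2$ and $0<\eta,\varepsilon\le1/3$.
\begin{enumerate}
\item Every $\mu\in\Sym$ is within $\dd$-distance $d_k$ of a channel with at most $k+1$ atoms.
\item The channels with at most $k$ atoms have an $\eta$-net for $\dd$ of size at most $(k/\eta)^{Ck}$.
\item There is an $(N,\varepsilon)$-tensorizing statistic that takes $2^{O(\log^3(N/\varepsilon))}$ values.
\end{enumerate}
\begin{IEEEproof}
Carath\'eodory's theorem provides a channel with at most $k+1$ atoms and the same $k$ divergences as $\mu$. For the net, round the atoms and their weights. Moving atoms by at most $u$ costs at most $h_2(u/2)\le\sqrt{2u}$, and changing the weights costs at most their $\ell_1$-distance. For the last claim, combine the first two with Lemma~\ref{lem:replace}, taking $k=O(\log^2(N/\varepsilon))$ and $d_k\le\eta=\varepsilon/(4N)$.
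\end{IEEEproof}
\end{corollary}

\begin{remark}
Each step of Carath\'eodory's reduction solves a linear system of size $O(k)$. Start from a channel with at most $k+1$ atoms, and apply the reduction after every polar step. This computes the entropies of all $N$ bit-channels with $Nk^{O(1)}$ exact arithmetic operations and logarithms. By Lemma~\ref{lem:replace}, every error is at most $4Nd_k$. Accuracy $\varepsilon$ thus costs $N\operatorname{polylog}(N/\varepsilon)$ operations. We make no claim about numerical stability.
\end{remark}

The exponent in Theorem~\ref{thm:upper} cannot be improved, even if only the product $*$ is considered.

\begin{theorem}\label{thm:two}
Let $k\ge2$, and let $S:\Sym\to\R^k$ be continuous. If $|H(\mu*\nu)-\tau(S(\mu),S(\nu))|\le\varepsilon$ for all $\mu,\nu$, then $\varepsilon\ge ck^{-3}e^{-\pi\sqrt{2k}}$. Consequently,
\[
k(2,\varepsilon)=(1+o(1))\frac{\log^2(1/\varepsilon)}{2\pi^2}\qquad(\varepsilon\to0).
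\]
\begin{IEEEproof}
Choose $t_j\in[0,1)$ with $x(t_j)=x_j$, where the $x_j$ come from Lemma~\ref{lem:nodes}. The vectors $\alpha\in\R^{k+2}$ with $\sum\alpha_j=0$ and $\sum|\alpha_j|=2$ form a $k$-sphere. Put $\mu_\alpha=\sum_j\max\{\alpha_j,0\}\delta_{t_j}$. The Borsuk-Ulam theorem gives $\alpha$ with $S(\mu_\alpha)=S(\mu_{-\alpha})$. Let $\rho=\mu_\alpha-\mu_{-\alpha}=\sum\alpha_j\delta_{t_j}$. The four numbers $H(\mu_{\pm\alpha}*\mu_{\pm\alpha})$ lie within $\varepsilon$ of a common value, so $\|\rho\|^2\le4\varepsilon$.

Some $|\alpha_i|$ is at least $2/(k+2)$. By \eqref{eq:series}, \eqref{eq:embed}, \eqref{eq:muntz} and Lemma~\ref{lem:nodes},
\[
\int_\R\frac{\phi_\rho(\xi)^2}{\cosh\pi\xi}\,d\xi=|\ee_\rho|^2\ge ck^{-2}e^{-\pi\sqrt{2k}}.
\]
Since $|\phi_\rho|\le2$, the range $|\xi|>C\sqrt k$ contributes at most half of this lower bound when $C$ is large. On the remaining range $1+4\xi^2=O(k)$, so \eqref{eq:form} gives the bound on $\varepsilon$. The asymptotic formula follows from this bound and Theorem~\ref{thm:upper}.
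\end{IEEEproof}
\end{theorem}

\section{A Cube of Channels Resolved by Polarization}\label{sec:cube}
In this section we construct, for large $L$, a family of channels with $L^2$ parameters that words of length $O(L)$ can tell apart. The channels have the form
\begin{equation}\label{eq:mix}
\mu=(1-e^{-1})\,\delta_0+e^{-1}\nu,
\end{equation}
where $\nu$ is almost perfect and $\delta_0$ plays the role of an erasure. Suppose that the unerased inputs of a bit-channel determine its root bit. Call an unerased input \emph{pivotal} if this fails once that input is erased as well. To first order, the bit-channel is the parity check of its pivotal inputs. We will choose words whose numbers of pivotal inputs concentrate near $L^2$ well-separated values, and then show that these words respond to $\nu$ in linearly independent ways.

The following recursion is all that we use about pivotal inputs. Throughout, $K_b'$ is an independent copy of $K_b$.

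\begin{definition}\label{def:K}
For the empty word, put $q_\emptyset=1-e^{-1}$ and $K_\emptyset=1$. Given $q_b$ and the random integer $K_b$, put $\theta_b=2q_b/(1+q_b)$ and
\[
q_{b-}=1-(1-q_b)^2,\quad K_{b-}=K_b+K_b';\qquad q_{b+}=q_b^2,\quad K_{b+}=\chi K_b,
\]
where $\chi$ is an independent Bernoulli variable with mean $\theta_b$. Write $\kappa_b=\E K_b$ and $g_b(s)=\E s^{K_b}$. Note that $0\le K_b\le2^{|b|}$.
\end{definition}

\begin{lemma}\label{lem:skeleton}
Let $\mu$ be as in \eqref{eq:mix}, with $Z(\nu)\le z$. Define $\Psi_b(\nu)=\sum_j\gamma_j\bigl(1-g_b(m_j(\nu))\bigr)^2$. Then
\[
\left|\frac{H(\mu^{b+})-2q_bH(\mu^b)+q_b^2}{(1-q_b)^2}-\Psi_b(\nu)\right|\le2\cdot8^{|b|}z^3.
\]
\begin{IEEEproof}
Start from $\nu_\emptyset=\tilde\nu_\emptyset=\nu$, and define
\begin{align*}
\nu_{b-}&=\nu_b\boxtimes\nu_b,&\nu_{b+}&=\theta_b\nu_b+(1-\theta_b)\,\nu_b*\nu_b,\\
\tilde\nu_{b-}&=\tilde\nu_b\boxtimes\tilde\nu_b,&\tilde\nu_{b+}&=\theta_b\tilde\nu_b+(1-\theta_b)\,\delta_1.
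\end{align*}
By induction, $\mu^b=q_b\delta_0+(1-q_b)\nu_b$ and $m_j(\tilde\nu_b)=g_b(m_j(\nu))$. Expanding $H(\mu^b*\mu^b)$ shows that the fraction in the statement equals $\|\nu_b\|^2$. By \eqref{eq:form}, $\Psi_b(\nu)=\|\tilde\nu_b\|^2$.

By \eqref{eq:Z}, both $Z(\nu_b)$ and $Z(\tilde\nu_b)$ are at most $2^{|b|}z$, and hence so are both seminorms. A minus sign squares each moment, so it at most doubles $\|\nu_b-\tilde\nu_b\|$. A plus sign adds at most $\|\nu_b*\nu_b\|\le Z(\nu_b)^2$. Thus $\|\nu_b-\tilde\nu_b\|\le4^{|b|}z^2$ by induction, and the claim follows.
\end{IEEEproof}
\end{lemma}

The next lemma supplies the words. Its proof, in Appendix~\ref{app:words}, controls the erasure probability through small deviations from the doubling map.

\begin{lemma}\label{lem:words}
For every large integer $L$, there is a set $\mathcal B$ of $L^2$ words of length at most $CL$ such that:
\begin{enumerate}
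\item every $b\in\mathcal B$ has $1-q_b\ge e^{-2}$, $\kappa_b\ge L^3$ and $\operatorname{Var}K_b\le L^{-6}\kappa_b^2$;
\item any two of the $2L^2$ numbers $\log\kappa_b$, $\log(2\kappa_b)$, $b\in\mathcal B$, differ by at least $1/(4L)$.
\end{enumerate}
\end{lemma}

We now linearize $\Psi_b$ at $\nu_0=\delta_{e^{-p}}$, where $p>0$ is small. Define two probability measures and their difference by
\[
\rho_b^1=\E\Bigl[\frac{K_b}{\kappa_b}\,\delta_{e^{-p(K_b-1)}}\Bigr],\qquad
\rho_b^2=\E\Bigl[\frac{K_b}{\kappa_b}\,\delta_{e^{-p(K_b-1+K_b')}}\Bigr],\qquad\rho_b=\rho_b^1-\rho_b^2,
\]
where outcomes with $K_b=0$ are omitted. The polynomial $\Gamma=(1-g_b)^2$ satisfies $\Gamma'(m_j(\nu_0))=-2\kappa_bm_j(\rho_b)$, and $|\Gamma''|\le2\cdot4^{|b|}$ on $[0,1]$. The mean value theorem, \eqref{eq:form} and the Cauchy-Schwarz inequality give, for all $\nu,\nu'\in\Sym$,
\begin{equation}\label{eq:taylor}
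\bigl|\Psi_b(\nu)-\Psi_b(\nu')+2\kappa_b\langle\rho_b,\nu-\nu'\rangle\bigr|\le2\cdot4^{|b|}\,\|\nu-\nu'\|\,\bigl(\|\nu-\nu_0\|+\|\nu'-\nu_0\|\bigr).
\end{equation}
Appendix~\ref{app:gram} shows that the gradients $\rho_b$ are quantitatively independent.

\begin{lemma}\label{lem:gram}
Let $L$ be large, and suppose that $2p\kappa_b\le1$ for all $b\in\mathcal B$. Then the least eigenvalue of $G=(\langle\rho_b,\rho_{b'}\rangle)_{b,b'\in\mathcal B}$ is at least $p\,e^{-CL}$. The constant $C$ does not depend on $p$.
\end{lemma}

The linear term in \eqref{eq:taylor} is therefore of order $p$, while the error in Lemma~\ref{lem:skeleton} is of order $p^{3/2}$. Taking $p$ exponentially small gives the result of this section.

\begin{theorem}\label{thm:cube}
For every large integer $L$, there is an affine map $\alpha\mapsto\mu_\alpha$ from $[0,1]^{L^2}$ to channels supported on a fixed finite subset of $[0,1)$ with the following property. If $|\alpha-\alpha'|_\infty\ge2^{-L}$, then some word $b$ of length at most $CL$ satisfies
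\[
|H(\mu_\alpha^b)-H(\mu_{\alpha'}^b)|\ge e^{-CL}.
\]
\begin{IEEEproof}
Index the coordinates by $\mathcal B$. Choose $\Lambda=e^{C_1L}$, with $C_1$ absolute, so that $\Lambda\ge\max\{400,2^L\}$, $\Lambda\ge2^{|b|}$ on $\mathcal B$, and the bound of Lemma~\ref{lem:gram} is at least $p/\Lambda$. Put $p=\Lambda^{-25}$ and $\zeta=\Lambda^{-5}$, and let
\[
\nu(\alpha)=(1-\zeta)\,\nu_0+\frac{\zeta}{L^2}\sum_{b\in\mathcal B}\bigl(\alpha_b\rho_b^1+(1-\alpha_b)\rho_b^2\bigr).
\]
Define $\mu_\alpha$ from $\nu(\alpha)$ by \eqref{eq:mix}. All atoms of $\nu_0,\rho_b^1,\rho_b^2$ lie in $[e^{-2p\Lambda},1]$. These channels and their mixtures therefore have $Z\le z\coloneqq2\sqrt{p\Lambda}$.

Let $\nu=\nu(\alpha)$, $\nu'=\nu(\alpha')$ and $\Delta=|\alpha-\alpha'|_\infty\ge1/\Lambda$. The vector $G(\alpha-\alpha')$ has Euclidean norm at least $p\Delta/\Lambda$, so some coordinate $b$ has modulus at least $p\Delta/(L\Lambda)$. Since $\kappa_b\ge L^3$,
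\[
2\kappa_b|\langle\rho_b,\nu-\nu'\rangle|\ge2\zeta p\Delta/\Lambda.
\]
We also have $\|\nu-\nu'\|\le2\zeta\Delta z$ and $\|\nu-\nu_0\|,\|\nu'-\nu_0\|\le2\zeta z$. The right side of \eqref{eq:taylor} is thus at most $64\Lambda^3\zeta^2p\Delta\le\zeta p\Delta/\Lambda$. Hence
\[
|\Psi_b(\nu)-\Psi_b(\nu')|\ge\zeta p\Delta/\Lambda\ge\Lambda^{-32}.
\]
The errors in Lemma~\ref{lem:skeleton} for $\nu$ and $\nu'$ add up to at most $4\Lambda^3z^3=32\Lambda^{-33}\le\Lambda^{-32}/2$. Since $1-q_b\ge e^{-2}$, the entropies of $\mu_\alpha$ and $\mu_{\alpha'}$ differ by at least $\Lambda^{-32}/(6e^4)\ge\Lambda^{-33}$ at one of the words $b$ and $b+$.

It remains to remove a possible atom at $1$. Replace every $\mu_\alpha$ by $\mu_\alpha\boxtimes\delta_t$ for a fixed $t<1$. This moves each channel by at most $h_2((1-t)/2)$ in $\dd$. By Lemma~\ref{lem:replace}, the difference stays above $\Lambda^{-34}$ if $t$ is close enough to $1$.
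\end{IEEEproof}
\end{theorem}

\section{The Dimension of Density Evolution and of Polar Codes}
We now combine the upper and lower bounds. Say that a statistic $S$ \emph{predicts the bit-channels} of length $2^n$ within $\varepsilon$ if, for each $b\in\{+,-\}^n$, there is a function $\tau_b$ with $|H(\mu^b)-\tau_b(S(\mu))|\le\varepsilon$ for all $\mu\in\Sym$. Every $(2^n,\varepsilon)$-tensorizing statistic does so.

We use Theorem~\ref{thm:cube} through the following observation.

\begin{lemma}\label{lem:count}
Suppose that $S(\mu_\alpha)\ne S(\mu_{\alpha'})$ whenever $|\alpha-\alpha'|_\infty\ge2^{-L}$. Then $S$ takes at least $2^{L^3}$ values. If $S$ is continuous with values in $\R^k$, then $k\ge L^2$.
\begin{IEEEproof}
For the first claim, use a grid of spacing $2^{-L}$. If $k<L^2$, the Borsuk-Ulam theorem gives two opposite points on the boundary of the cube with the same statistic. Their distance is $1$, a contradiction.
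\end{IEEEproof}
\end{lemma}

\begin{theorem}\label{thm:main}
For all $N\ge2$ and $0<\varepsilon\le1/3$,
\[
k(N,\varepsilon)=\Theta\bigl(\log^2(N/\varepsilon)\bigr).
\]
If $N=2^n$ is large and $1/N\le\varepsilon\le1/3$, then also:
\begin{enumerate}
\item the least $k$ for which a continuous $S:\Sym\to\R^k$ predicts the bit-channels within $\varepsilon$ is $\Theta(n^2)$;
\item the least number of values of any statistic that predicts them within $\varepsilon$ is $2^{\Theta(n^3)}$;
\item the least $k$ such that every $\mu\in\Sym$ has a substitute $\nu$ with at most $k$ atoms and $\max_{|b|=n}|H(\mu^b)-H(\nu^b)|\le\varepsilon$ is $\Theta(n^2)$.
\end{enumerate}
\begin{IEEEproof}
All upper bounds follow from Lemma~\ref{lem:replace}, Theorem~\ref{thm:upper} and Corollary~\ref{cor:atoms}.

For the lower bounds, take $L=\lfloor cn\rfloor$ with $c$ small, and let $|\alpha-\alpha'|_\infty\ge2^{-L}$. By \eqref{eq:amp}, the word from Theorem~\ref{thm:cube} extends to a word $b$ of length exactly $n$ with
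\[
|H(\mu_\alpha^b)-H(\mu_{\alpha'}^b)|\ge1-2e^{CL}\vartheta^{\,n-CL}\ge0.9.
\]
Any statistic that predicts the bit-channels within $0.4$ thus satisfies the hypothesis of Lemma~\ref{lem:count}. This proves 1) and 2).

For 3), suppose that $k$ atoms suffice, where $2\le k\le n^2$. Round each substitute to the net of Corollary~\ref{cor:atoms} with $\eta=1/(40N)$. By Lemma~\ref{lem:replace}, the rounded channel predicts the bit-channels within $1/3+1/20<0.4$. It takes $2^{O(kn)}$ values, so $k\ge cn^2$.

Finally, $k(N,\varepsilon)$ is at least $1$ and is nondecreasing in $N$. It is at least $c\log^2N$ for large $N$ by 1), and at least $c\log^2(1/\varepsilon)$ for small $\varepsilon$ by Theorem~\ref{thm:two}. Together these give the first assertion.
\end{IEEEproof}
\end{theorem}

A code designer does not need to classify every bit-channel, since a small fraction may be wasted. The next theorem shows that the same exponents govern this weaker task. A polar code of length $N=2^n$ is given by its information set $\mathcal A\subseteq\{+,-\}^n$. We say that it \emph{serves $\mu$ with gap $\beta$} if $|\mathcal A|/N\ge1-H(\mu)-\beta$ and its block error probability on $\mu$ is at most $\beta$. Here the message is uniform, and the decoder knows $\mu$ and uses successive cancellation with random tie-breaking. The block error probability is at least the error probability of each $\mu^b$ with $b\in\mathcal A$, and at most $\sum_{b\in\mathcal A}Z(\mu^b)$ \cite{Arikan,HAU}.

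\begin{theorem}\label{thm:universal}
Let $\beta>0$ be sufficiently small, and let $N=2^n$ be sufficiently large in terms of $\beta$.
\begin{enumerate}
\item The least number of polar codes of length $N$ such that each $\mu\in\Sym$ is served with gap $\beta$ by one of them is $2^{\Theta(\log^3(1/\beta))}$.
\item The least $k$ such that a code serving $\mu$ with gap $\beta$ can be chosen as a function of a continuous statistic $S(\mu)\in\R^k$ is $\Theta(\log^2(1/\beta))$.
\end{enumerate}
Both lower bounds hold for every $N\ge1/\beta$.
\begin{IEEEproof}
Suppose that $\mathcal A$ serves $\mu$ and $\beta\le0.1$. Fano's inequality gives $H(\mu^b)\le1/2$ on $\mathcal A$, so $\E_b[\mathbf 1_{\mathcal A}(b)H(\mu^b)]\le\vartheta^n$ by \eqref{eq:polar}. Therefore
\[
\E_b\bigl|1-H(\mu^b)-\mathbf 1_{\mathcal A}(b)\bigr|=1-H(\mu)-\frac{|\mathcal A|}N+2\,\E_b[\mathbf 1_{\mathcal A}(b)H(\mu^b)]\le\beta+2\vartheta^n.
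\]
If $\mathcal A$ serves both $\mu_\alpha$ and $\mu_{\alpha'}$, then $\E_b|H(\mu_\alpha^b)-H(\mu_{\alpha'}^b)|\le2\beta+4\vartheta^n$. On the other hand, let $|\alpha-\alpha'|_\infty\ge2^{-L}$ and $CL\le n$. Averaging over the extensions of the word in Theorem~\ref{thm:cube} shows that the same mean is at least $(2e)^{-CL}$. For $N\ge1/\beta$ and $L=\lfloor c\log(1/\beta)\rfloor$ with $c$ small, these bounds are incompatible. Lemma~\ref{lem:count} now gives both lower bounds.

For the upper bounds, put $\varepsilon=\beta^2/64$ and choose $n_0=O(\log(1/\beta))$ with $\vartheta^{n_0}\le\beta\varepsilon/2$. Let $S$ be a $(2^{n_0},\varepsilon)$-tensorizing statistic, taken from Corollary~\ref{cor:atoms} for 1) and from Theorem~\ref{thm:upper} for 2). Let $\mathcal A_0$ consist of the words $b$ of length $n_0$ with $\tau_b(S(\mu))\le2\varepsilon$. On $\mathcal A_0$ we have $Z(\mu^b)\le\sqrt{3\varepsilon}\le\beta/4$. Off $\mathcal A_0$ we have $H(\mu^b)>\varepsilon$, and hence $1-H(\mu^b)\le\min\{H(\mu^b),1-H(\mu^b)\}/\varepsilon$. By \eqref{eq:polar}, the density of $\mathcal A_0$ is at least $1-H(\mu)-\beta/2$.

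Ar{\i}kan \cite[Theorem 2]{Arikan} proved that, at any fixed rate below capacity, there are information sets of block length $N'$ whose Bhattacharyya parameters are all $O(N'^{-5/4})$, with a constant depending on the channel and the rate. Apply this to the erasure channel with erasure probability $\beta/4$. For large $n$, it gives $\mathcal A_1\subseteq\{+,-\}^{n-n_0}$ of density at least $1-\beta/2$ whose erasure probabilities sum to at most $\beta2^{-n_0}$. The maps $z^2$ and $2z-z^2$ are increasing, so by \eqref{eq:Z} these probabilities bound $Z(\mu^{bb'})$ for $b\in\mathcal A_0$ and $b'\in\mathcal A_1$. Thus $\mathcal A_0\times\mathcal A_1$ serves $\mu$, and it depends only on $S(\mu)$.
\end{IEEEproof}
\end{theorem}

\section{Conclusion}
For binary-input symmetric channels, the exact tensorization classified in \cite{CCY} does not survive the addition of the parity check: a continuous statistic that tensorizes under both products retains all of the channel or none of it. Approximate tensorization of the capacity requires $\Theta(\log^2(N/\varepsilon))$ continuous statistics. Le Cam divergences attain this order, although none of them tensorizes exactly.

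We determined the leading constant only for two factors. For polar codes, Theorem~\ref{thm:upper} gives $(1+o(1))\log^2N/(2\pi^2)$ statistics at fixed accuracy, and we do not know the optimal constant. It also remains to find the corresponding dimensions for larger input alphabets and for the belief propagation thresholds of low-density parity-check ensembles.

\appendices
\section{Proof of Lemma~\ref{lem:facts}}\label{app:facts}
Given the input, the LLR of $\delta_t$ in its favor equals $\pm r$ with probability $e^{\pm r/2}/(2\cosh(r/2))$, and $1/\cosh(r/2)=\sqrt{1-t^2}$. Thus $\phi_\mu(\xi)$ is the mean of $\exp((-\frac12+i\xi)\,\mathrm{LLR})$. LLRs add under $*$, so $\phi_\mu(\xi)$ and $Z(\mu)=\phi_\mu(0)$ are multiplicative. The claim for $m_j$ is immediate. Identity \eqref{eq:chain} is the chain rule for two independent uniform input bits, with their parity revealed first.

The bounds on $H$ follow from $4p(1-p)\le h_2(p)\le2\sqrt{p(1-p)}$ and Jensen's inequality. Next, $Z(\mu^-)=\E\sqrt{z_1^2+z_2^2-z_1^2z_2^2}$, where $z_1,z_2$ are independent copies of $\sqrt{1-t^2}$. The integrand is convex in each variable and is at most $z_1+z_2-z_1z_2$. This proves \eqref{eq:Z}.

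The series in \eqref{eq:series} is the Taylor series of $h_2$. The formula for $M_0$ follows from $\int_\R\cos(\xi r)/\cosh(\pi\xi)\,d\xi=1/\cosh(r/2)$. Finally, the function
\[
y(r)=\cosh(r/2)\,H(\delta_t)\log2=\tfrac12\bigl[e^{r/2}\log(1+e^{-r})+e^{-r/2}\log(1+e^r)\bigr]
\]
is a bounded solution on $\R$ of $y-4y''=1/\cosh(r/2)$. So is $\int_\R\cos(\xi r)\,[(1+4\xi^2)\cosh\pi\xi]^{-1}d\xi$, and the bounded solution is unique.

\section{Proof of Lemma~\ref{lem:nodes}}\label{app:nodes}
Let $\omega(u)=\log\coth(|u|/2)$, so that $|x-y|/(x+y)=e^{-\omega(\log x-\log y)}$. The function $\omega$ decreases in $|u|$, decays exponentially, and satisfies $\omega(u)\le\log(1+2/|u|)$ and $\int_\R\omega=\pi^2/2$. Put $v_j=\pi\sqrt{2j}$. For $v\ge0$, let $\Omega(y)=\omega(v-\pi\sqrt{2y})$. This function increases up to $y^*=v^2/(2\pi^2)$ and decreases afterwards. Moreover,
\begin{equation}\label{eq:Omega}
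\int_0^\infty\Omega(y)\,dy=\frac1{\pi^2}\int_0^\infty u\,\omega(v-u)\,du=\frac v2+O(1).
\end{equation}

For the second inequality of the lemma, take $x_j=e^{v_j-v_{k+1}}$ and $v=v_i$. By monotonicity, $\sum_{j\ne i}\Omega(j)\le\int_0^\infty\Omega$. The expression to be bounded is therefore at least $e^{v_i-v_{k+1}}e^{-v_i-O(1)}\ge ce^{-v_k}$.

For the first inequality, put $\ell=v_k-\log k$ and $a_j=\min\{1,e^{v_j-\ell}\}$ for $1\le j\le k$. The bound is clear when $x\le e^{-\ell}$. Otherwise $x=e^{v-\ell}$ with $0\le v\le\ell$, and $|x-a_j|/(x+a_j)\le e^{-\Omega(j)}$. With $i=\lfloor y^*\rfloor$, monotonicity gives
\[
\sum_{j=1}^k\Omega(j)\ge\int_0^\infty\Omega-\int_i^{i+1}\Omega-\int_k^\infty\Omega.
\]
On $[i,i+1]$ we have $|v-\pi\sqrt{2y}|\ge|y-y^*|/(2+v)$, so the middle integral is $O(\log(2+v))$. The last integral is $O(1)$ because $v_k-v\ge\log k$. By \eqref{eq:Omega}, the expression to be bounded is at most $k^Ce^{-\ell}$. It is jointly continuous in $x\in[0,1]$ and the $a_j\in(0,1]$, so a small perturbation makes the $a_j$ distinct at the cost of a factor $2$.

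\section{Proof of Lemma~\ref{lem:words}}\label{app:words}
We follow three quantities along a word:
\[
w=-\log(1-q_b),\qquad A=\frac{\kappa_b}{w},\qquad V=w\,\frac{\operatorname{Var}K_b}{\kappa_b^2}.
\]
Initially $(w,A,V)=(1,1,0)$. A minus sign doubles $w$ and leaves $A$ and $V$ unchanged. A plus sign replaces $w$ by $\Phi(w)=-\log(1-(1-e^{-w})^2)$, and $\Phi'(w)=\theta_b$. It multiplies $\kappa_b$ by $\theta_b$ and divides $\E K_b^2/\kappa_b^2$ by $\theta_b$. Hence the new values after a plus sign satisfy
\begin{equation}\label{eq:AV}
A_{\rm new}=\lambda(w)A,\qquad V_{\rm new}\le\frac{V+w}{\lambda(w)},\qquad\text{where }\lambda(w)=\frac{w\Phi'(w)}{\Phi(w)}.
\end{equation}
The function $\Phi$ is strictly convex with $\Phi(0)=0$, so $\lambda>1$. On $(0,2]$ we have
\begin{equation}\label{eq:Phi}
\Phi(w)\le\min\{w,w^2\},\qquad\log\Phi(w)=2\log w-w+O(w^2),\qquad\lambda(w)=2e^{O(w)}.
\end{equation}
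In particular, $\lambda\ge\lambda_0$ on $(0,2]$ for some $\lambda_0>1$. We only apply plus signs when $w\le2$, so $V\le2/(\lambda_0-1)$ at all times.

Put $J=\lceil7\log_2L\rceil$ and $\eta=2^{-J}$. For each pair $(i,j)\in\{1,\dots,L\}^2$ we build a word in three stages. The index $i$ sets the scale of $\kappa_b$, and $j$ sets its position within that scale.

\subsection{Setting the Scale}
A \emph{round} starts with $w\in[1,2)$. It applies a plus sign, followed by a minus sign if $w$ has fallen below $1$. Since $\Phi(1)>1/2$, the round ends with $w\in[1,2)$. It multiplies $A$ by at least $\lambda_0$. The first stage consists of $Di$ rounds, where the absolute constant $D$ is chosen below.

\subsection{Making Erasures Rare}
The second stage consists of $I$ plus signs. It raises the erasure probability, which starts in $[1-e^{-1},1-e^{-2})$, to the power $2^I$. We can therefore choose $I$, independently of $i$ and with $2^I=O(J)$, so that the stage ends with $e^{-O(J)}\le w\le\eta^2$. The values of $w$ met during this stage have a bounded sum. By \eqref{eq:AV} and \eqref{eq:Phi}, the stage multiplies $A$ by $2^Ie^{O(1)}$. Let $A_i\ge1$ be the resulting value of $A$. For $D$ large enough,
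\begin{equation}\label{eq:scales}
A_{i+1}\ge8A_i\qquad\text{for all }i.
\end{equation}

\subsection{Steering}
The third stage has $J$ plus signs and aims at $w^*=e^{j/(3L)}$. Let $w_0$ be the value of $w$ at its start, and let $w_h$ be the value just after its $h$th plus sign. Congruences below are modulo $\log2$, so minus signs do not change the class of $\log w$. Choose $\sigma_0\in[0,\eta)$ with
\[
2^J(\log w_0-\sigma_0)\equiv\log w^*.
\]
Suppose that $w_h\le4\eta^2$ and $\sigma_h\in[0,\eta]$. Put $\bar\sigma_h=\max\{\sigma_h,4\eta^2\}\le\eta$. Apply minus signs until $w$ takes a value $u_h\in(\bar\sigma_h,2\bar\sigma_h]$, and then apply a plus sign. Set $\sigma_{h+1}=2\bar\sigma_h-u_h\in[0,\eta]$. Since $4\eta^2<u_h\le2\eta$, we have $\eta^4\le w_{h+1}\le4\eta^2$, and the construction can continue. Each run of minus signs has length $O(J)$.

We have $u_h=2\sigma_h-\sigma_{h+1}+O(\eta^2)$. By \eqref{eq:Phi},
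\[
\log w_{h+1}-\sigma_{h+1}\equiv2(\log w_h-\sigma_h)+O(\eta^2).
\]
After $J$ steps the accumulated error is $O(2^J\eta^2)=O(\eta)$, so $\log w_J\equiv\log w^*+O(\eta)$. A last run of $O(J)$ minus signs brings $w$ to $w^*e^{O(\eta)}$ and completes the word.

The total length is $O(L+I+J^2)=O(L)$. The final value of $w$ lies in $[1/2,2]$, so $1-q_b\ge e^{-2}$. In the third stage, every $\lambda(u_h)$ equals $2e^{O(\eta)}$. By \eqref{eq:AV}, this stage multiplies $A$ by $2^Je^{O(J\eta)}$ and ends with $V=O(\eta)$. Hence
\[
\log\kappa_b=\log(2^JA_i)+\frac j{3L}+O(J\eta),\qquad\operatorname{Var}K_b=O(\eta)\,\kappa_b^2.
\]
Since $\eta\le L^{-7}$, claim 1) holds for large $L$. Claim 2) follows from \eqref{eq:scales} and the inequalities $1/3<\log2$ and $\log2+1/3<\log8$.

\section{Proof of Lemma~\ref{lem:gram}}\label{app:gram}
We use the following inequality of Montgomery and Vaughan \cite{MV}. If finitely many real frequencies $r_h$ are pairwise at distance at least $\delta$, then for all complex $a_h$ and all $T>0$,
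\begin{equation}\label{eq:MV}
\int_{-T}^{T}\Bigl|\sum_ha_he^{ir_h\xi}\Bigr|^2d\xi\ge\Bigl(2T-\frac{2\pi}\delta\Bigr)\sum_h|a_h|^2.
\end{equation}

Let $\omega$ be as in Appendix~\ref{app:nodes}. The oscillatory affinity of $\delta_{e^{-y}}$ is
\[
\psi_\xi(y)=\sqrt{1-e^{-2y}}\,\cos(\xi\omega(y)),\qquad\psi_\xi(0)=0.
\]
Since $\omega'(y)=-1/\sinh y$, we have $|\psi_\xi'(y)|\le C(1+|\xi|)/\sqrt y$. Hence, for $y\ge0$ and $y'>0$,
\[
|\psi_\xi(y)-\psi_\xi(y')|\le C(1+|\xi|)\,|y-y'|/\sqrt{y'}.
\]
Apply this inside the definitions of $\rho_b^1$ and $\rho_b^2$, with $y'=p\kappa_b$ and $y'=2p\kappa_b$ respectively. By Lemma~\ref{lem:words}, $\E(K_b/\kappa_b)^2\le2$. By the same lemma, both $K_b-1-\kappa_b$ and $K_b-1+K_b'-2\kappa_b$ have second moment at most $3L^{-6}\kappa_b^2$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:approx}
\bigl|\phi_{\rho_b}(\xi)-\psi_\xi(p\kappa_b)+\psi_\xi(2p\kappa_b)\bigr|\le C(1+|\xi|)L^{-3}\sqrt{p\kappa_b}.
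\end{equation}

Fix $\alpha\in\R^{\mathcal B}$, and put
\[
\rho=\sum_b\alpha_b\rho_b,\qquad R=\Bigl(\sum_b\alpha_b^2\,p\kappa_b\Bigr)^{1/2},\qquad
P(\xi)=\sum_b\alpha_b\bigl(\psi_\xi(p\kappa_b)-\psi_\xi(2p\kappa_b)\bigr).
\]
The function $P$ is an exponential sum with frequencies $\pm\omega(p\kappa_b)$ and $\pm\omega(2p\kappa_b)$. For $0<y\le1$ we have $y|\omega'(y)|\ge4/5$, $\omega(y)\ge1/2$ and $1-e^{-2y}\ge y/2$. By Lemma~\ref{lem:words}, the frequencies are therefore separated by at least $1/(5L)$. The squared coefficients sum to at least $cR^2$. Taking $T=10\pi L$ in \eqref{eq:MV} shows that the root mean square of $P$ on $[-T,T]$ is at least $cR$.

Since $|\mathcal B|=L^2$, inequality \eqref{eq:approx} gives $|\phi_\rho-P|\le CR/L$ on $[-T,T]$. For large $L$, the root mean square of $\phi_\rho$ on this interval is thus at least $cR/2$. The weight in the integral \eqref{eq:form} is at least $e^{-CL}$ there. We conclude that
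\[
\alpha^{\mathsf T}G\alpha=\|\rho\|^2\ge e^{-CL}R^2\ge p\,e^{-CL}\sum_b\alpha_b^2.
\]

\end{document}
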